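# Worst-case identification error of discrete-time recurrent neural networks with normalized backpropagation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The learning rate of a neural identifier is often divided by one plus the squared norm of the gradient, in order to stabilize it. This paper shows that the effect can be the opposite. It finds the exact worst-case order of the mean-square error over $T$ steps, for networks with one hidden tanh layer and a scalar output, updated by the current prediction error. For bounded data the order is $T$, and a smooth autonomous plant with two states attains it. If the state is also bounded away from the origin, the order is $T/\log^2T$, provided there are at least three states and two hidden neurons. This second order needs neither noise nor modeling error: when two neurons identify a one-neuron plant, a suitable bounded input attains it from almost all initial weights. Ordinary backpropagation with a small constant rate has bounded mean-square error on the same data.

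## 1. Introduction

On-line identification with neural networks needs learning laws which are stable for all bounded signals. For models that are linear in the weights, the behavior of the gradient law is well understood. A bounded disturbance can make the weights drift [6,9], but with bounded regressors the mean-square error stays bounded.

Less is known when a hidden layer is adjusted. Hassibi et al. [5] proved that backpropagation is locally $H^\infty$ optimal. Global results for nonlinear parameterizations assume monotonicity or convexity [2]. Recently Liu et al. [7] bounded the average error of a normalized gradient law without any excitation condition, under a weak convexity assumption. General multilayer sigmoid networks do not satisfy these assumptions. On the negative side, on-line gradient descent can simulate computations when the labels are designed for that purpose [3], and experiments show that reordering correct data can damage training [10].

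Yu and Li [12] and Yu [11] proposed the learning rate $\eta/(1+\|\text{gradient}\|^2)$ for multilayer identifiers, with no robust modification. Theorem 3 of [11] asserts that the identification error is bounded, and that its mean square is asymptotically at most $(1+\kappa)^2\bar\zeta$. Here $\kappa$ is the largest squared gradient norm along the run, and $\bar\zeta$ contains a Taylor remainder. Both depend on the weights, which are not shown to be bounded. Can the estimate be improved to one that depends only on the plant and the initial weights? If not, how fast can the error grow?

This paper answers both questions. Let $J_T$ be the mean-square identification error over $T$ steps, for a network with one hidden tanh layer and a scalar output.

| Learning rate | Data | Worst-case $J_T$ | Attained by |
|---|---|---|---|
| small constant | bounded | $O(1)$ | |
| normalized | bounded | $\Theta(T)$ | a smooth autonomous plant; two states, one neuron |
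| normalized | bounded, state away from $0$ | $\Theta(T/\log^2T)$ | an exactly modeled plant with a designed input; three states, two neurons |

The last row is the main result. Its upper bound comes from a Lyapunov function that combines all scales of the output weights. Its lower bound uses the fact that the same kind of function can be made to increase at a constant rate. I know of no earlier sharp rate for this algorithm, and no earlier example in which its mean-square error diverges on exactly modeled data.

## 2. Preliminaries

Consider the plant

$$\beta x(k+1)=ax(k)+g[x(k)]+u(k),\qquad |a|<1<\beta, \tag{1}$$

where $x(k)\in\mathbb R^n$ and the input $u(k)\in\mathbb R^n$ is known. Every autonomous plant $x(k+1)=F[x(k)]$ has this form with $u=0$. As in Section 4 of [11], the network has one output. It identifies the component $y(k)=b^Tg[x(k)]$, where $b$ is a unit vector:

$$\beta\hat x(k+1)=a\hat x(k)+v_k^T\sigma[W_kx(k)]+b^Tu(k).$$

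Here $v_k\in\mathbb R^m$, the matrix $W_k\in\mathbb R^{m\times n}$ has rows $w_j^T$, and $\sigma=\tanh$ acts componentwise. The identification error $e=\hat x-b^Tx$ satisfies

$$\beta e(k+1)=ae(k)+r(k),\qquad r(k)=v_k^T\sigma[W_kx(k)]-y(k). \tag{2}$$

Define $J_T=\frac1T\sum_{k=1}^Te^2(k)$. By (2), each of $TJ_T$ and $\sum_{k<T}r^2(k)$ is at most a constant times the other, plus a constant. It is therefore enough to estimate the prediction error $r$.

Within one step the time index is omitted, and $\Delta$ denotes the increment. Put

$$h_j=w_j^Tx,\qquad \sigma_j=\tanh h_j,\qquad q_j=v_j(1-\sigma_j^2).$$

The *normalized backpropagation law* is

$$\Delta v=\lambda\sigma,\qquad \Delta w_j=\lambda q_jx,\qquad \lambda=-\eta_kr,\qquad \eta_k=\frac{\eta}{1+\|\sigma\|^2+\|q\|^2\|x\|^2}, \tag{3}$$

with $0<\eta\le1$. All norms are Euclidean or Frobenius. A neuron with $v_j=0$ and $w_j=0$ never changes, so an example for one width is also an example for every larger width.

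**Remark 1.** The law printed in [11] has $e(k)$ in place of $r(k)$, and it skips the update when $\beta|e(k+1)|<|e(k)|$. It thus pairs the gradient of one sample with the error of earlier samples. This alone causes divergence.

Take $n=m=1$, $x(k+1)=-x(k)$, $x(0)=1$, $-1<a<0$, $e(0)=0$ and $v_0,w_0>0$. With $E_k=(-1)^{k-1}e(k)$, the printed law gives

$$\beta E_{k+1}=|a|E_k+v_k\tanh w_k+\beta+a,$$
$$\Delta v=\eta_kE_k\tanh w,\qquad \Delta w=\eta_kE_kv\operatorname{sech}^2w.$$

By induction $v_k,w_k,E_k$ are nondecreasing, so no update is skipped. If $v_k$ were bounded, its increments would be bounded below for $k\ge1$. Hence $v_k\to\infty$ and $|e(k)|\to\infty$.

Law (3) removes this mismatch by using the measured quantity $r(k)=\beta e(k+1)-ae(k)$, so each update is a true gradient step. The skipping rule is treated in Remark 5.

The following geometric lemma is needed in Section 4. It rests on the boundedness of successive projections, due to Aharoni, Duchet and Wajnryb [1]; see also Meshulam [8]. A proof of the uniform version is included.

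**Lemma 1.** *Let $\mathcal S\subset\mathbb R^m$ consist of $\{\pm1\}^m$ and the signed coordinate vectors. There are a compact convex set $Z\ni0$ and a constant $R\ge1$ with the following property. Let $p_t(v)=v-\Pi_{tZ}(v)$, where $\Pi$ is the nearest-point projection. Then, for all $t>0$ and $s\in\mathcal S$,*

$$\|p_t(v)-v\|\le Rt,\qquad\text{and}\qquad s^Tp_t(v)=0\ \text{ whenever }\ |s^Tv|\le t. \tag{4}$$

**Proof.** The projection onto the hyperplane $s^Tz=1$ is $z\mapsto P_sz+s/\|s\|^2$, where $P_s$ projects onto $s^\perp$. Consider a finite sequence of these maps whose vectors $s$ span a space $U$ of dimension at most $d$. We claim that its linear part has norm at most some $\vartheta_d<1$ on $U$, and that it sends $0$ to a point of norm at most some $C_d$.

The claim is trivial for $d=0$. For the induction step, cut the sequence into shortest consecutive blocks that span $U$, followed by a remainder that does not. The linear part of a block is $P_sP'$, where the vectors of $P'$ span a hyperplane $U'$ of $U$. The map $P'$ preserves $U'$, has norm at most $\vartheta_{d-1}$ there, and fixes the orthogonal complement.

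Linear maps with these three properties form a compact set. For each of them $P_sP'$ has norm less than one on $U$, since a vector whose norm is preserved is orthogonal to both $U'$ and $s$. There are finitely many pairs $(U',s)$, so $\vartheta_d$ exists. Each block sends $0$ to a point of $U$ of norm at most $C_{d-1}+1$. Hence one may take $C_d=(C_{d-1}+1)/(1-\vartheta_d)+C_{d-1}$.

Let $Z$ be the closed convex hull of all points obtained from $0$ in this way, including $0$. It is bounded, which gives the first part of (4). Each of the affine projections maps $Z$ into itself.

By scaling take $t=1$, and put $z=\Pi_Z(v)$ and $p=v-z$. Then $p^T(z'-z)\le0$ for all $z'\in Z$. Taking for $z'$ the projection of $z$ onto the hyperplane of $s$ gives $(1-s^Tz)\,s^Tp\le0$. So $s^Tp>0$ implies $s^Tz\ge1$, and then $s^Tv>1$. Applying this to $s$ and $-s$ proves (4). □

## 3. System identification with bounded states

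The first theorem is the usual energy estimate for the gradient law, applied to the output layer.

**Theorem 1.** *Suppose $|y(k)|\le Y$. Under law (3), $r^2(k)=O(k)$ and $J_T=O(T)$. If $\eta_k$ is replaced by a constant $\eta\in(0,1/m]$, then $J_T=O(1)$.*

**Proof.** In both cases $\eta_k\|\sigma\|^2\le1$. Since $v^T\sigma=r+y$,

$$\Delta\|v\|^2=-2\eta_kr(r+y)+\eta_k^2r^2\|\sigma\|^2\le\eta_k\left(2Y^2-\tfrac12r^2\right). \tag{5}$$

Hence $\|v_k\|^2\le\|v_0\|^2+2Y^2k$, and $|r|\le\sqrt m\|v\|+Y$ gives the first assertion. For a constant rate, summing (5) gives $\sum_{k<T}r^2(k)\le4Y^2T+2\|v_0\|^2/\eta$. □

The next theorem shows that the order $T$ cannot be lowered, even for a plant that converges to an orbit of period two.

**Theorem 2.** *Let $n=2$, $m=1$ and $b=(0,1)^T$. For all admissible $a,\beta,\eta$ there are a bounded $C^\infty$ map $F$, an initial state of the plant $x(k+1)=F[x(k)]$, and a nonempty open set of initial weights, for which law (3) gives*

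$$\liminf_{T\to\infty}J_T/T>0.$$

**Proof.** Let $\alpha>0$ be small. Choose $0<\varepsilon_0\le\alpha^4$ and put $\varepsilon_{i+1}=\varepsilon_i-\frac12\eta\beta\varepsilon_i^3$. Then $\varepsilon_i$ decreases and $\varepsilon_i^{-2}\sim\eta\beta i$. The trajectory will be

$$x(2i)=(\varepsilon_i^2,\ \alpha\varepsilon_i),\qquad x(2i+1)=(0,\ 1+\varepsilon_i).$$

To generate it, put $F(x)=(0,1+x_2/\alpha)$ within distance $1/3$ of the origin. Within distance $1/3$ of $(0,1)$ put $F(x)=(\varepsilon'^2,\alpha\varepsilon')$, where $\varepsilon'=(x_2-1)-\frac12\eta\beta(x_2-1)^3$. Extend $F$ smoothly with compact support. Then $y(2i)=\beta+O(\varepsilon_i)$ and $y(2i+1)=O(1)$.

At time $2i$ write $\varepsilon=\varepsilon_i$, $v=V/\varepsilon$ and $W=(U/\varepsilon,\ z)$. Define

$$\Psi(U,V)=\eta(\beta-UV)(V,U)-\tfrac12\eta\beta\,(U,V).$$

This field vanishes at $p_0=(\sqrt{\beta/2},\sqrt{\beta/2})$, and its Jacobian there is $-\eta\beta I$. Fix a small closed disc $D$ centered at $p_0$, and constants $c,C>0$, such that for $p=(U,V)\in D$

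$$V>0,\qquad (p-p_0)^T\Psi(p)\le-\tfrac12\eta\beta\|p-p_0\|^2,\qquad 2c\le\eta(\beta-UV)V\le C/2.$$

We show that, for small $\alpha$, two steps preserve the conditions

$$p\in D,\qquad -c\alpha/2\le z\le C\alpha/\eta. \tag{6}$$

The $O$-constants below do not depend on $\alpha$ or $i$.

In the even step $h=\varepsilon(U+\alpha z)$, so $\lambda=\eta(\beta-UV)+O(\alpha^2)$ and $c\le\lambda V\le C$. The weight $v$ increases by $\varepsilon[\lambda U+O(\alpha^2)]$, and the first entry of $W$ by $\varepsilon[\lambda V+O(\varepsilon^2)]$. The second entry becomes $z+\alpha\lambda V+O(\varepsilon^2)$.

In the odd step, keeping the symbol $\lambda$ for its value in the even step,

$$h=z+\alpha\lambda V+O(\varepsilon),\qquad r=v\tanh h+O(1),\qquad \eta_k=\frac{\eta\,(1+O(\varepsilon))}{v^2\operatorname{sech}^4h}.$$

So $v$ changes by $O(\varepsilon\alpha^2)$, the first entry of $W$ is unchanged, and the second changes by $-\eta h+O(\alpha^3)$. After rescaling with $\varepsilon_{i+1}$, the two steps together give

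$$p^{\rm new}=p+\varepsilon^2[\Psi(p)+O(\alpha^2)],\qquad z^{\rm new}=(1-\eta)(z+\alpha\lambda V)+O(\alpha^3).$$

The first relation gives $\|p^{\rm new}-p_0\|^2\le(1-\eta\beta\varepsilon^2)\|p-p_0\|^2+O(\varepsilon^2\alpha^2)$, so $p^{\rm new}\in D$. In the second, the main term lies between $0$ and $(C/\eta-\eta C)\alpha$. Thus (6) is preserved.

Start in the interior of (6). At every odd step $h\ge c\alpha/3$, and $v$ is at least a constant times $1/\varepsilon_i$. Hence $r^2(2i+1)\ge c'i$ for some $c'>0$ and all large $i$. □

**Remark 2.** The even steps use the classical cause of drift, a vanishing regressor with a persistent error [6,9]. The odd steps are particular to normalization. They have an error of order $v$ and a learning rate of order $v^{-2}$, so each one reduces $v^2$ by only a constant. Large errors can therefore recur at a positive fraction of all times. In this example the constant $\kappa$ of [11] is infinite.

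## 4. System identification with states bounded away from the origin

The plant of Theorem 2 approaches the origin, where the network cannot represent it. Now assume that the state stays in a shell

$$0<\rho_0\le\|x(k)\|\le\rho_1. \tag{7}$$

This holds for all bounded data if the hidden neurons have thresholds, since a threshold amounts to a constant coordinate of $x$.

**Theorem 3.** *Suppose that (7) holds and $|y(k)|\le Y$. For all $n,m$ and all initial weights, law (3) gives*

$$r^2(k)=O\!\left(\frac{k}{\log k}\right),\qquad J_T=O\!\left(\frac{T}{\log^2T}\right).$$

*The constants depend only on $m,\eta,Y,\rho_0,\rho_1,a,\beta$ and the initial conditions.*

**Proof.** With $Z$ from Lemma 1, define

$$P(v)=\int_1^\infty\operatorname{dist}^2(v,tZ)\,\frac{dt}{t}.$$

By (4) the integrand vanishes for $t\ge\max_j|v_j|$, and

$$P(v)\ge\tfrac14\|v\|^2\log\frac{\|v\|}{2R}\qquad\text{for }\|v\|\ge2R. \tag{8}$$

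The gradient of $\operatorname{dist}^2(\cdot,tZ)$ is $2p_t$. Writing $v^\tau=v+\tau\lambda\sigma$, we have

$$\Delta P=2\lambda\int_1^\infty\!\!\int_0^1\sigma^Tp_t(v^\tau)\,d\tau\,\frac{dt}{t}. \tag{9}$$

For the current step put

$$A=1+\|q\|,\qquad t_0=(3+m+Y)(A+|r|),\qquad \varepsilon_j=1-|\sigma_j|.$$

Choose $s_j\in\{\pm1\}$ with $\sigma_j=s_j(1-\varepsilon_j)$. Since $1-\sigma_j^2=\varepsilon_j(2-\varepsilon_j)$,

$$\varepsilon_j|v_j|\le|q_j|\le A,\qquad |\lambda|\le|r|\le t_0/3. \tag{10}$$

We split (9) at $t=t_0$.

*Scales $t\le t_0$.* By (4), $\sigma^Tp_t(v^\tau)=\sigma^Tv^\tau+O(t)$. These scales contribute

$$(\Delta\|v\|^2)\log t_0+O(|\lambda|t_0). \tag{11}$$

*Scales $t\ge t_0$.* For $0\le\tau\le1$,

$$|s^Tv^\tau|\le|\sigma^Tv|+\sum_j\varepsilon_j|v_j|+m|\lambda|\le|r|+Y+mA+m|r|\le t_0.$$

So $s^Tp_t(v^\tau)=0$ by (4), and $\sigma^Tp_t(v^\tau)=-\sum_js_j\varepsilon_j\,p_{t,j}(v^\tau)$.

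Let $\varphi(\xi)=\xi\log_+(|\xi|/t_0)$, where $\log_+=\max(\log,0)$. We claim that

$$\int_{t_0}^\infty p_{t,j}(v^\tau)\,\frac{dt}{t}=\varphi(v_j)+O(|v_j|).$$

By (4), $p_{t,j}(v^\tau)$ equals $v_j^\tau+O(t)$ and vanishes for $t\ge|v_j^\tau|$. If $|v_j|\le t_0/2$, then both the integral and $\varphi(v_j)$ are zero, by (10). Otherwise $|v_j^\tau|\le2|v_j|$, and the integral is $\varphi(v_j^\tau)+O(|v_j|)$. Since $|\varphi'(\xi)|\le|\xi|/t_0$ almost everywhere, $|\varphi(v_j^\tau)-\varphi(v_j)|\le2|\lambda||v_j|/t_0\le|v_j|$. This proves the claim.

By (10), these scales therefore contribute

$$-2\lambda\sum_js_j\varepsilon_jv_j\log_+\frac{|v_j|}{t_0}+O(|\lambda|t_0). \tag{12}$$

*The hidden layer.* We have $\Delta\|W\|^2=2\lambda\sum_jq_jh_j+\lambda^2\|q\|^2\|x\|^2$. The last term is at most $\eta_kr^2\le|\lambda|t_0$. From $|h_j|=\frac12\log\frac{2-\varepsilon_j}{\varepsilon_j}$ we get $q_jh_j=s_j\varepsilon_jv_j[\log(1/\varepsilon_j)+O(1)]$. Hence

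$$\Delta\|W\|^2=2\lambda\sum_js_j\varepsilon_jv_j\log\frac1{\varepsilon_j}+O(|\lambda|t_0). \tag{13}$$

*Cancellation.* The sums in (12) and (13) nearly cancel. For $v_j\ne0$ put $\omega_j=\varepsilon_j|v_j|$, so that $\omega_j\le t_0$. Whether $|v_j|\ge t_0$ or not,

$$0\le\log\frac1{\varepsilon_j}-\log_+\frac{|v_j|}{t_0}\le\log\frac{t_0}{\omega_j}.$$

Also $\omega_j\log(t_0/\omega_j)\le t_0$. Adding (11)–(13) gives

$$\Delta\left(P+\|W\|^2\right)=(\Delta\|v\|^2)\log t_0+O(|\lambda|t_0).$$

The lower bound in (7) gives $\eta_kA^2\le1+\rho_0^{-2}$. Both $|\lambda|t_0$ and $\eta_k\log t_0$ are at most $\eta_kt_0^2$, which is thus $O(\eta_kr^2+1)$. Using (5) and $t_0\ge3A$, there is a constant $C_1$ with

$$\Delta\left(P+\|W\|^2\right)\le-\tfrac12\eta_kr^2\log(3A)+C_1(\eta_kr^2+1).$$

Take as Lyapunov function $L=P(v)+\|W\|^2+2C_1\|v\|^2$. By (5) again,

$$\Delta L\le-\tfrac12\eta_kr^2\log(3A)+C_2. \tag{14}$$

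Thus $L_k=O(k)$. By (8), $\|v_k\|^2=O(k/\log k)$, which proves the first assertion.

Summing (14) also gives $\sum_{k<T}\eta_kr^2(k)\log(3A_k)=O(T)$. The upper bound in (7) gives $1/\eta_k=O(A_k^2)$. The function $A^2/\log(3A)$ increases on $A\ge1$, and $A_k^2\le(1+\|v_k\|)^2=O(T/\log T)$ for $k<T$. Therefore

$$\sum_{k<T}r^2(k)\le O(T)\cdot\max_{k<T}\frac{A_k^2}{\log(3A_k)}=O\!\left(\frac{T^2}{\log^2T}\right).\qquad\square$$

**Remark 3.** For homogeneous activations, gradient flow conserves $\|v\|^2-\|W\|^2$ [4]. The cancellation above is an approximate analogue for saturated tanh neurons, where the nearly conserved quantity behaves like $\|v\|^2\log\|v\|+\|W\|^2$. Lemma 1 makes it usable when the output weights and their signed sums have different sizes.

## 5. An example without modeling error

Let the plant be (1) with

$$g(x)=b\,y(x),\qquad y(x)=v^*\tanh(w^{*T}x),\qquad v^*\ne0,\ w^*\ne0. \tag{15}$$

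It is bounded-input bounded-output stable, and a network with two hidden neurons represents it exactly. Any bounded sequence of states is produced by the bounded input $u(k)=\beta x(k+1)-ax(k)-g[x(k)]$. So the samples $x(k)$ may be chosen freely, while the outputs are always the correct ones.

**Theorem 4.** *Let $n\ge3$, $m=2$, $0<\eta\le1$ and $0<\rho_0<\rho_1$. Suppose that initially $v_1v_2\ne0$ and $w_1,w_2,w^*$ are linearly independent. Then the plant (1), (15) has an initial state and a bounded input for which (7) holds and law (3) gives*

$$\liminf_{T\to\infty}\frac{\log^2T}{T}\,J_T>0.$$

Take all samples in the initial span of $w_1,w_2,w^*$. The hidden weights stay in this span, so we may assume $n=3$. Changing the sign of $(v_j,w_j)$ commutes with (3), so we may assume $v_1,v_2>0$. Choose an orthonormal basis $\mathbf i_1,\mathbf i_2,\mathbf i_3$ with $\mathbf i_3=w^*/\|w^*\|$, oriented so that the initial weights belong to

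$$\Omega=\{\theta=(v,W):\ v_1,v_2>0,\ \det(w_1,w_2,\mathbf i_3)>0\}\subset\mathbb R^8.$$

This set is open and connected. The first task is to move the weights within it.

**Lemma 2.** *From any point of $\Omega$, a finite sequence of samples satisfying (7) brings the weights into any given nonempty open subset of $\Omega$.*

**Proof.** Fix $\bar\theta\in\Omega$. The error $r(\bar\theta,x)$ is odd in $x$, so it vanishes somewhere on every sphere about the origin. Use the linear coordinates $h_1$, $h_2$, $h_3=w^{*T}x$. Then $\partial r/\partial h_3\ne0$. The zeros of $r$ inside the open shell are parameterized by a nonempty open set of pairs $(\sigma_1,\sigma_2)$, through

$$h_j=\tfrac12\log\frac{1+\sigma_j}{1-\sigma_j}\quad(j=1,2),\qquad h_3=\tfrac12\log\frac{v^*+v^T\sigma}{v^*-v^T\sigma}.$$

The gradients $\nabla_\theta r=(\sigma,q_1x,q_2x)$ at these zeros span $\mathbb R^8$. Otherwise there would be a nontrivial identity

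$$\sum_{j=1}^2\alpha_j\sigma_j+\sum_{i=1}^3h_i\sum_{j=1}^2\gamma_{ij}(1-\sigma_j^2)=0.$$

It would persist under analytic continuation off the six distinct complex lines $\sigma_j=\pm1$, $v^T\sigma=\pm v^*$. A loop around $\sigma_1=1$, $\sigma_2=1$ or $v^T\sigma=v^*$ adds a nonzero constant to $h_1$, $h_2$ or $h_3$ respectively, and fixes the other two. Hence $\sum_j\gamma_{ij}(1-\sigma_j^2)\equiv0$ for each $i$. So all $\gamma_{ij}$ vanish, and then all $\alpha_j$ do.

Choose eight of these zeros with independent gradients. By the implicit function theorem, for $\theta$ within some distance $3\varrho$ of $\bar\theta$ and all small $\varepsilon>0$, there are samples near each of them with $r=\varepsilon$ and with $r=-\varepsilon$. Their gradients are close to the original ones.

Let $\theta'$ be a target within $\varrho$ of $\bar\theta$. One of these sixteen samples gives

$$\Delta\|\theta-\theta'\|^2\le-c\,\varepsilon\|\theta-\theta'\|+C\varepsilon^2,$$

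with $c,C>0$ independent of $\varepsilon$. Starting within $\varrho$ of $\bar\theta$, repeated steps of this kind stay within $3\varrho$ of $\bar\theta$ and come within $O(\varepsilon)$ of $\theta'$. Thus the closure of the reachable set is both open and closed in $\Omega$. □

**Proof of Theorem 4.** Let $\rho=(\rho_0+\rho_1)/2$. The points $(\rho/\sqrt2,-\rho/\sqrt2,\tau)$ lie in the shell for small $|\tau|$, and their outputs cover an interval $[-Y_0,Y_0]$ with $Y_0>0$. Put $\delta=\eta Y_0/15$ and

$$S=v_1+v_2,\qquad d=v_1-v_2,\qquad \ell=\tfrac12\log\frac S\delta,\qquad \tilde w_j=w_j-\frac{5\ell}{\rho}\,\mathbf i_j.$$

We shall maintain

$$|d|\le4\delta,\qquad \|\tilde w_j\|\le B, \tag{16}$$

where the constant $B$ is fixed below. The symbols $O$ and $o$ refer to $S\to\infty$ and are uniform under (16). Progress is measured by

$$\Lambda=\Phi(S)+\|W\|^2,\qquad \Phi(S)=S^2\left(\ell-\tfrac14\right),$$

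for which $\Phi'=2S\ell$ and $\Phi''=2\ell+1$. Three kinds of step are used.

*Setting step.* Take $x=(\rho/\sqrt2,-\rho/\sqrt2,\tau)$. Then $h_1\ge3\ell$ and $h_2\le-3\ell$, so $\sigma=(1,-1)+O(S^{-3})$ and $q=O(S^{-2})$. Hence $\Delta S=O(S^{-3})$, $\Delta W=O(S^{-2})$ and $\Delta\Lambda=o(1)$. The new value of $d$ is

$$\left(1-\tfrac{2\eta}3\right)d+\tfrac{2\eta}3\,y(x)+O(S^{-2}).$$

It is continuous in $\tau$, and $\frac{2\eta}{3}Y_0=10\delta$. So this step can give $d$ any prescribed value in $[-3\delta,3\delta]$.

*Pumping step for neuron 1.* Consider the points $\xi$ of the open shell with

$$\xi_1=\rho/5,\qquad \xi_2<-4\rho/5,\qquad |y(\xi)|<\delta.$$

They form an open subset of a plane which misses the origin, and they include $(\rho/5,-\sqrt{24}\rho/5,0)$. Fix a basis of $\mathbb R^3$ among them.

Given a basis vector $\xi$ and a sign, first use a setting step to make $d=\delta+y(\xi)\pm\delta$. Then present the sample $x=\ell\xi/(w_1^T\xi)=\xi+o(1)$. For this sample $h_1=\ell$ and $h_2\le-3\ell$, so

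$$\sigma_1=1-\frac{2\delta}S+O(S^{-2}),\qquad \sigma_2=-1+O(S^{-3}),$$
$$q_1=2\delta+O(S^{-1}),\qquad q_2=O(S^{-2}).$$

The network output is $d-\delta+O(S^{-1})$. Thus $r=\pm\delta+o(1)$ and $\eta_k=\eta/(3+4\delta^2\|\xi\|^2)+o(1)$. In particular $|\Delta d|\le2|\lambda|\le\delta$, so $|d|\le4\delta$ is preserved.

Put $c=\lambda q_1$, so that $\Delta w_1=cx$. The sign of $c$ is ours to choose, and $c_1\le|c|\le c_2$ for positive constants that do not depend on $B$. Moreover

$$\Delta S=\lambda(\sigma_1+\sigma_2)=-\frac cS+O(S^{-2}),\qquad \Delta\Phi=-2c\ell+o(1),$$
$$\Delta\|W\|^2=2c\ell+c^2\|x\|^2+o(1).$$

The terms of first order in $c$ cancel. For either sign and every basis vector,

$$\Delta\Lambda\ge c_1^2\rho_0^2+o(1). \tag{17}$$

The pumping step for neuron 2 is obtained by exchanging the indices 1 and 2, which replaces $d$ by $-d$.

*Error step.* Fix $\nu>0$ by $8\eta\nu^2/\rho^2=c_1^2\rho_0^2$, and put $\gamma=\nu/\sqrt\ell$. By (16) there is a sample $x=(x_1,x_2,\rho)$ with $h_1=h_2=\gamma$ and $x_1,x_2=O(1/\ell)$. It gives

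$$r=S\gamma\,(1+o(1)),\qquad \lambda=-\frac{2\eta\gamma}{S\rho^2}\,(1+o(1)). \tag{18}$$

Here $\Delta d=0$, $\Delta W=O(\gamma)$, and

$$\Delta\|W\|^2=\sum_j\left(2\lambda q_j\gamma+\lambda^2q_j^2\|x\|^2\right)=O(\gamma^2).$$

Since $\Delta S=2\lambda\tanh\gamma$,

$$\Delta\Lambda=-\frac{8\eta\ell\gamma^2}{\rho^2}+o(1)=-c_1^2\rho_0^2+o(1). \tag{19}$$

*Rounds.* A round has five steps: set, pump neuron 1, set, pump neuron 2, error. By (17) and (19), each round increases $\Lambda$ by at least $c_1^2\rho_0^2/2$ when $S$ is large.

The free choices are used to maintain (16). The three vectors $\xi$ for neuron $j$ form a basis, so one of them has $|\xi^T\tilde w_j|\ge c_3\|\tilde w_j\|$, with a fixed $c_3>0$. Choose this vector, and the sign for which $c\,\xi^T\tilde w_j\le0$. Then

$$\|\tilde w_j+c\xi\|^2\le\|\tilde w_j\|^2-2c_1c_3\|\tilde w_j\|+c_2^2\rho_1^2.$$

So there is $B_0$, depending only on $c_1,c_2,c_3,\rho_1$, such that the norm falls by at least $c_1c_3/2$ whenever it is at least $B_0$. All other changes of $\tilde w_j$ during a round are $o(1)$. Therefore $\|\tilde w_j\|\le B_0+c_2\rho_1+1$ is preserved from round to round, and (16) holds throughout with $B=B_0+c_2\rho_1+2$.

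All these estimates hold when $S$ exceeds some $S_*$, and $S$ changes by $o(1)$ in a round. Under (16), $\Lambda=\Phi(S)+O(\ell^2)$. Use Lemma 2 to reach weights with $|d|<\delta$ and $\|\tilde w_j\|<1$, and with $S$ so large that $\Lambda$ exceeds every value it can take under (16) for $S_*\le S\le S_*+2$. Then repeat rounds forever. Because $\Lambda$ increases, no round ends with $S\le S_*+2$, so the estimates remain valid.

It follows that $\Lambda$ grows at least linearly in $k$. Hence $S^2\ge c_4k/\log k$ for large $k$, with $c_4>0$. By (18), every fifth step has

$$r^2(k)\ge\frac{\nu^2S^2}{2\ell}\ge c_5\frac{k}{\log^2k},\qquad c_5>0.$$

Summing over these steps proves the theorem. □

**Remark 4.** The initial weights allowed in Theorem 4 form an open set of full measure. They include points arbitrarily close to an exact representation of the plant. Excitation of the state does not prevent divergence, since the two pumping samples and the error sample of each round span $\mathbb R^3$ uniformly.

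The bound on single errors in Theorem 3 is also sharp in the worst case. At any large time $k$, the sample $(\rho/\sqrt2,\rho/\sqrt2,0)$ would give $r=S+O(1)$, so $r^2$ would be of order $k/\log k$.

**Remark 5.** Suppose that (3) is skipped whenever $\beta|e(k+1)|<|e(k)|$, as in [11]. The proofs of Theorems 1 and 3 apply to the steps that are performed. On the other steps $|e(k+1)|<|e(k)|/\beta$, so the bounds on $J_T$ still hold.

Theorem 4 also holds, with $e(0)=0$. After each step of the construction, insert a sample with $r=-ae$. This resets $e$ to zero without changing the weights, so the next update is performed. Such a sample exists because $r$ is odd and continuous on the sphere $\|x\|=\rho$, and its maximum there exceeds $|e|$. In Lemma 2 this maximum is locally bounded below while $|e|\le\varepsilon$. During the rounds it is at least $S-O(1)$ while $|e|=o(S)$. The insertions only double the time.

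## 6. Conclusion

For scalar-output networks with one hidden tanh layer, the error estimate for normalized backpropagation cannot be turned into a constant bound that is independent of the weight trajectory. The best bounds on the mean-square error are of order $T$ for bounded data, and of order $T/\log^2T$ when the state stays away from the origin. The second order is reached by an exactly modeled plant, with three states and two hidden neurons, from almost all initial weights and for every $0<\eta\le1$.

The cause is that the gradient of the hidden layer reduces the learning rate of the output layer. The proof of Theorem 1 shows that a small constant rate in the output layer keeps the mean-square error bounded, whatever law adjusts the hidden layer. The examples here are worst-case constructions, and the rates for exactly periodic or randomly sampled data are not determined.
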